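# Nonlinear Model Predictive Control beyond Brockett's Condition: Second-Order Updates for Plants with a Null-Controllable Quadratic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model predictive control without terminal constraints or costs, where the shifted plan is updated once per sample instead of being reoptimized. The plant is smooth and control affine, and its linearization need not be stabilizable. We assume that its quadratic approximation can be steered arbitrarily close to the origin, and we use a weighted homogeneous stage cost of degree four. For the approximation, every plan satisfying the second-order necessary conditions is optimal up to a factor independent of the horizon. For a long horizon and a short sampling period, one trust-region Newton step per sample then gives exponential stability in a weighted norm. This holds locally for the plant, and globally, from every initial guess, if the plant equals its approximation. If small improvements are rejected, the gain from measurement errors and disturbances is bounded independently of the sampling period. For the nonholonomic integrator, first-order and continuous updates fail, and plain reoptimization has no such bound. A cubic example shows that the result on local minima does not extend to the next order.

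## 1. Introduction

Model predictive control (MPC) generates a feedback by repeatedly solving a finite horizon optimal control problem. Stability can be enforced by terminal conditions, which also permit suboptimal solutions (Scokaert et al., 1999) and discontinuous feedbacks (Fontes, 2001), but require a suitable terminal set and a feasible initial plan. Alternatively, it follows from a controllability condition and a long horizon, provided that global minimizers are computed (Grimm et al., 2005; Grüne, 2009).

Fast implementations replace the minimization by an update of an earlier solution. Examples are realtime iterations (Diehl et al., 2005), hierarchical schemes (Bock et al., 2007) and sensitivity updates (Zavala and Biegler, 2009). Pannek et al. (2013) treat these as instances of an abstract update and prove practical stability without terminal conditions. Their framework admits jumps, although none of the three updates needs them, and it still computes an optimal control in every step. Later analyses dispense with this computation, but assume that the solution depends Lipschitz continuously on the state (Liao-McPherson et al., 2020; Zanelli et al., 2021). Realtime algorithms for hybrid systems are developed by Nurkanović et al. (2026).

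For a unicycle or a satellite with two torques, jumps are unavoidable, because no continuous time-invariant feedback stabilizes these plants (Brockett, 1983). Quadratic stage costs can fail here (Müller and Worthmann, 2017). Tailored homogeneous costs succeed (Worthmann et al., 2016; Coron et al., 2020; Rosenfelder et al., 2023; Krendelsberger et al., 2026), but the guarantees concern global minimizers of a nonconvex problem. The closest result for local solvers is due to Westenbroek et al. (2021). It shows that stationary plans are stabilizing under convexity and matching conditions, if the linearization along every trajectory is stabilizable. This excludes the plants above.

We show that local updates suffice for such plants if they use second-order information. Our hypothesis on the smooth control affine plant is approximate null controllability of its quadratic approximation. With a homogeneous cost of degree four we obtain three results.

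- For the approximation, every second-order critical plan decays exponentially and is optimal up to a constant factor, uniformly in the horizon (Theorem 7).
- For a long horizon and fast sampling, every update that makes a fixed relative progress away from nearly critical plans is stabilizing (Theorem 9). The result is local in general and global if the plant equals its approximation. In the latter case our hypothesis is necessary for any controller.
- One trust-region Newton step is such an update (Proposition 11).

We assume neither uniqueness of minimizers nor a second-order sufficient condition. Constraints are covered only locally, with the origin in their interior. To our knowledge, this is the first stability guarantee for single-iteration MPC without terminal conditions on plants violating Brockett's condition.

Several ingredients have predecessors. Second variations are used to exclude abnormal minimizers and to bound costates in geometric control (Agrachev and Sarychev, 1996; Agrachev and Lee, 2009). Coron and Rivas (2017) stabilize a related class of quadratic systems by time-varying feedback. Tuna et al. (2007) use memory to make MPC robust to measurement errors. Our central step is to combine a costate bound, uniform in the horizon, with Euler's identity for the cost.

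Section 2 introduces the plant and the algorithm. Section 3 analyzes critical plans and the closed loop. Section 4 examines particular updates, Section 5 contains examples, and Section 6 concludes.

## 2. Setup and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm over the horizon. The plant is

$$\dot x=f(x,u)+d(t), \tag{1}$$

where $f$ is smooth and affine in $u$, $f(0,0)=0$, and $d$ is a measurable disturbance.

Choose coordinates $x=(z,y)$, $y\in\mathbb R^k$, in which $y=0$ is the controllable subspace of the linearization. Define

$$\Delta_\rho(z,y)=(\rho z,\rho^2y),\qquad f^\rho(x,u)=\Delta_\rho^{-1}f(\Delta_\rho x,\rho u).$$

The $y$-component of $f$ has no linear terms in $z$ or $u$. Hence $f^\rho$ extends smoothly to $\rho=0$, where it takes the form

$$\dot z=Az+Bu,\qquad \dot y=Fy+Q(z,u). \tag{2}$$

Here $(A,B)$ is controllable, and $Q$ is a vector of quadratic forms which is affine in $u$. We call (2) the *quadratic model*. If $f=f^0$, then $f^\rho=f$ for all $\rho$, and we call the plant *homogeneous*.

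**Assumption 1.** From every state $(0,y)$, system (2) can be steered into every neighborhood of the origin by an integrable control on a finite interval.

This holds if the linearization is stabilizable, since then $F$ is Hurwitz. For a homogeneous plant it is necessary for stabilization by any method.

The stage cost is $\ell(x,u)=q(x)+R(u)$. Here $q$ is a positive definite polynomial with $q(\Delta_\rho x)=\rho^4q(x)$, and $R$ is a positive definite convex quartic form. An example is $|z|^4+|y|^2+|u|^4$. States are measured by $\sigma=q^{1/4}$, so that $|z|\le C\sigma(x)$ and $|y|\le C\sigma(x)^2$.

For a horizon $T\ge1$ and a *plan* $u\in L^4(0,T)$, let

$$J^\rho(x,u)=\int_0^T\ell(\xi,u)\,dt,\qquad \dot\xi=f^\rho(\xi,u),\quad \xi(0)=x,$$

with value $\infty$ if $\xi$ escapes. The controller uses $J=J^1$, and $J^0$ is the cost for the quadratic model. We have

$$J(\Delta_\rho x,\rho u)=\rho^4J^\rho(x,u).$$

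We refer to this change of variables as *rescaling by $\rho$*. To *normalize* a pair $(x,u)$ means to rescale by $J(x,u)^{1/4}$. The symbols $DJ$ and $D^2J$ denote derivatives with respect to the plan.

Let $h=T/N\le1$ be the sampling period. A function is *sampled* if it is constant on each interval $[jh,(j+1)h)$. For a pair with $0<J(x,u)<\infty$, set

$$m(v)=DJ(v)+\tfrac12D^2J(v,v),\qquad \|v\|_u^2=\int_0^T\big(J(x,u)^{1/2}+|u|^2\big)|v|^2\,dt .$$

**Definition 2.** A sampled plan $u$ is *$\varepsilon$-critical* for $x$ if $m(v)\ge-\varepsilon J(x,u)$ for all sampled $v$ with $\|v\|_u^2\le J(x,u)$. Plans of cost zero also count as $\varepsilon$-critical.

This notion is invariant under rescaling. An *update* maps a state $x$ and a sampled plan $u$ to a sampled plan $u^+$. No continuity is required.

**Assumption 3.** There are $\varepsilon,\theta\in(0,1)$ and $\rho_U\in(0,\infty]$ such that, whenever $J(x,u)\le\rho_U^4$,

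- (U1) $J(x,u^+)\le J(x,u)$;
- (U2) $J(x,u^+)\le(1-\theta)J(x,u)$ if $u$ is not $\varepsilon$-critical.

The update *has a threshold* if, in addition,

- (U3) $u^+=u$ unless $J(x,u^+)\le(1-\theta)J(x,u)$.

Any update satisfying (U1) and (U2) acquires a threshold if smaller improvements are rejected. We neglect computing time.

**Algorithm 1.** Choose a sampled plan $\tilde u_0$. For $n=0,1,\dots$:

1. Measure $\hat x_n=x(nh)+e_n$.
2. Update $(\hat x_n,\tilde u_n)$ once to obtain $u_n$.
3. Apply the first value of $u_n$ on $[nh,(n+1)h)$.
4. Obtain $\tilde u_{n+1}$ by deleting this value and appending zero.

In the proofs, $C$ denotes constants depending only on the plant and the stage cost. Constants $C_T$ may also depend on $T$. Neither depends on $h$.

**Lemma 4.** (i) Given $T$ and $M$, there is $\bar\rho>0$ with the following property. If $0\le\rho\le\bar\rho$ and $|x|,\|u\|_1,\|d\|_1\le M$, then the solution of $\dot\xi=f^\rho(\xi,u)+d$, $\xi(0)=x$, exists on $[0,T+1]$, with $u$ and $d$ extended by zero. On this set the map $(\rho,x,u,d)\mapsto\xi$ and its derivatives up to order three are bounded. Here $u,d$ carry the $L^1$ norm and $\xi$ the supremum norm.

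(ii) There are $C_1,\rho_1>0$ such that every undisturbed solution of (1) on an interval $I$ of length one with $\int_I\ell\le\rho_1^4$ satisfies

$$q(x(t))\le C_1\int_I\ell,\qquad t\in I. \tag{3}$$

For a homogeneous plant, and thus for (2), one may take $\bar\rho=\rho_1=\infty$.

**Proof:** For $\rho=0$, the variable $z$ solves a linear equation. So does $y$, with a forcing term bounded in $L^1$. Thus the solutions are uniformly bounded, and Gronwall's inequality extends this to small $\rho$. Since $f^\rho$ is affine in $u$, the variational equations of each order are linear with data bounded in $L^1$. This proves (i).

For (ii), the case of zero cost is trivial. Otherwise rescale so that $\int_I\ell=1$. Then $\|u\|_{L^1(I)}\le C$, and $q\le1$ at some time in $I$. Apply the bound from (i) forward and backward from that time. ∎

We use three consequences for normalized pairs with small $\rho$. First, $|x|+\|u\|_4\le C$. Second, $|\xi(t)-\xi(s)|\le C_T|t-s|^{3/4}$. Third,

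$$J^\rho=\Phi^\rho+\int_0^TR(u)\,dt,$$

where $\Phi^\rho$ has bounded derivatives up to order three with respect to $(\rho,x,u)$, with $u\in L^1$. In particular,

$$|DJ^\rho(v)|\le C_T\|v\|_u,\qquad |D^2J^\rho(v,w)|\le C_T\|v\|_u\|w\|_u. \tag{4}$$

For $J^\rho-J^0$ the same bounds hold with an additional factor $\rho$.

## 3. Critical Plans and Stability

We begin with the quadratic model. A *loop* on $(a,b)$ is a smooth control $v$ with compact support in $(a,b)$ such that the solution of $\dot\zeta=A\zeta+Bv$, $\zeta(a)=0$, satisfies $\zeta(b)=0$. Loops are extended by zero.

**Lemma 5.** Let Assumption 1 hold and let $\bar y\in\mathbb R^k$. There are times $0=\tau_0<\dots<\tau_{k+1}$ and loops $v_j$ on $(\tau_{j-1},\tau_j)$ with the following property. The solution $(\zeta_j,y_j)$ of (2) starting at $(0,\bar y)$ at time zero, under the control $v_j$ alone, satisfies $|y_j(\tau_j)|\le1/4$.

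**Proof:** Suppose $\tau_{j-1}$ has been chosen. With zero control, the state at that time is $(0,e^{\tau_{j-1}F}\bar y)$. By Assumption 1 it can be steered to within any distance $\kappa>0$ of the origin. The endpoint is continuous in $L^1$, so the control may be taken smooth and compactly supported.

Since $(A,B)$ is controllable, a further such control of size $O(\kappa)$ brings $z$ to zero in unit time. Meanwhile $y$ remains $O(\kappa)$. Take $\kappa$ small. ∎

The next lemma is the key estimate. Let $\mathcal V_K$ be the set of controls on $[0,T]$ which are bounded by $K$ and Lipschitz with constant $K$. For a trajectory $\xi$ of (2), write $W(t)=\int_t^T\ell(\xi,u)\,ds$.

**Lemma 6.** Let Assumption 1 hold. There are $K$ and $C$, independent of $T\ge1$, such that the following holds. If $J^0(x,u)\le2$ and

$$|DJ^0(v)|\le1,\qquad D^2J^0(v,v)\ge-1\qquad\text{for all }v\in\mathcal V_K, \tag{5}$$

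then for all $t\in[0,T]$

$$4W(t)\le C\big(\sigma(\xi(t))+\sigma(\xi(t))^2\big)+DJ^0(u\mathbf 1_{[t,T]}). \tag{6}$$

**Proof:** Write $\xi=(z,y)$. By (3) and the cost bound, $\sup|\xi|+\|u\|_4\le C$. Define the costates by

$$-\dot\eta=F^\top\eta+q_y,\qquad -\dot p=A^\top p+Q_z^\top\eta+q_z,\qquad \eta(T)=0,\quad p(T)=0,$$

where subscripts denote derivatives along $(\xi,u)$. Then $(p(t),\eta(t))$ is the gradient of the remaining cost with respect to the state at time $t$.

Let $\chi=(\zeta,\upsilon)$ be the first variation of the state in a direction $v$. The second-order term $y_2$ in the expansion of $y$ solves $\dot y_2=Fy_2+Q(\zeta,v)$, $y_2(0)=0$, and $z$ has no such term. Integration by parts gives

$$DJ^0(v)=\int_0^T\big(\nabla R(u)+B^\top p+Q_u^\top\eta\big)\cdot v\,dt, \tag{7}$$

$$D^2J^0(v,v)=\int_0^T\Big(\nabla^2q(\xi)(\chi,\chi)+\nabla^2R(u)(v,v)+2\eta\cdot Q(\zeta,v)\Big)dt. \tag{8}$$

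*Step 1: bound on $\eta$.* If $k=0$ there is nothing to prove. Otherwise fix a finite set of unit vectors in $\mathbb R^k$ such that every $a\in\mathbb R^k$ satisfies $a\cdot\bar y\ge|a|/2$ for one of them. For each of these vectors, fix times and loops as in Lemma 5. These finitely many objects do not depend on $T$. Take $K$ so large that all the loops are bounded by $K$ and have Lipschitz constant at most $K$.

Let $\Lambda=\max_t|\eta(t)|$ be attained at $t_0$, and select $\bar y$ with $\eta(t_0)\cdot\bar y\ge\Lambda/2$. If $t_0+\tau_{k+1}>T$, then the equation for $\eta$ and $\eta(T)=0$ give $\Lambda\le C$.

Otherwise shift the loops and their trajectories by $t_0$. Since

$$\frac{d}{dt}(\eta\cdot y_j)=\eta\cdot Q(\zeta_j,v_j)-q_y\cdot y_j,$$

integration over $[t_0,t_0+\tau_j]$ yields

$$\int\eta\cdot Q(\zeta_j,v_j)\,dt\le\frac\Lambda4-\frac\Lambda2+C,\qquad j=1,\dots,k+1. \tag{9}$$

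Consider $v=\sum_jc_jv_j$. The condition $\upsilon(t_0+\tau_{k+1})=0$ consists of $k$ homogeneous linear equations for $c\in\mathbb R^{k+1}$. Choose a solution with $|c|=1$.

Then $v\in\mathcal V_K$, and both $v$ and $\chi$ vanish outside $[t_0,t_0+\tau_{k+1}]$. On this interval they are bounded by $C$. Hence the first two terms of (8) contribute at most $C$.

The pairs $(\zeta_j,v_j)$ have disjoint supports, so $Q(\zeta,v)=\sum_jc_j^2Q(\zeta_j,v_j)$. Now (5), (8) and (9) give $-1\le C-\Lambda/2$. Thus $\Lambda\le C$.

*Step 2: bound on $p$.* Let $t\le T-1$ and let $b$ be a unit vector. By controllability there is a smooth $v$, compactly supported in $(t,t+1)$, with $\zeta(t)=0$ and $\zeta(t+1)=b$. It can be chosen linearly in $b$, so $v\in\mathcal V_K$ after enlarging $K$. We have

$$\int_t^{t+1}p\cdot Bv\,ds=p(t+1)\cdot b+\int_t^{t+1}(Q_z^\top\eta+q_z)\cdot\zeta\,ds .$$

By Step 1, the last integral and the other terms of (7) are bounded by $C$. Therefore (5) gives $|p|\le C$ on $[1,T]$. The equation for $p$ extends this bound to $[0,1]$.

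*Step 3: Euler's identity.* Replace $\xi(t)$ by $\Delta_s\xi(t)$ and the remaining control by $su$. This dilates the remaining trajectory and multiplies $W(t)$ by $s^4$. Differentiation at $s=1$ gives

$$4W(t)=p(t)\cdot z(t)+2\eta(t)\cdot y(t)+DJ^0(u\mathbf 1_{[t,T]}).$$

Steps 1 and 2 now imply (6). ∎

It follows that the usual cost controllability bound holds for all critical plans, not only for optimal ones.

**Theorem 7.** Let Assumption 1 hold. There is $\Gamma>0$ with the following property. For every $T\ge1$, every $x$, and every $u\in L^4$ at which $DJ^0=0$ and $D^2J^0$ is positive semidefinite,

$$J^0(x,u)\le\Gamma q(x)\le\Gamma C_1\inf_wJ^0(x,w),$$

$$q(\xi(t))\le\Gamma C_1e^{-(t-1)/\Gamma}q(x),\qquad 0\le t\le T .$$

In particular, these bounds hold for every local minimizer of $J^0(x,\cdot)$.

**Proof:** The case of zero cost is trivial. Otherwise we may assume $J^0(x,u)=1$ by homogeneity. Then (6) at $t=0$ reads $4\le C(\sigma(x)+\sigma(x)^2)$. Hence $q(x)\ge1/\Gamma$ for a constant $\Gamma$ independent of $T$. This gives the first inequality, and (3) gives the second.

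For $t\le T-1$, the restriction of $u$ to $[t,T]$ satisfies the same hypotheses with horizon $T-t$. Thus $W(t)\le\Gamma q(\xi(t))\le-\Gamma\dot W(t)$ almost everywhere, and $W(t)\le e^{-t/\Gamma}W(0)$. Apply (3) on the unit interval starting at $\min\{t,T-1\}$. ∎

We next pass to the plant, to sampled plans and to approximate criticality. The result plays the role of a relaxed Lyapunov inequality.

**Proposition 8.** Let Assumption 1 hold. There are $\gamma,T_0>0$ such that for each $T\ge T_0$ there are $\varepsilon_0,h_1,\bar\rho>0$ with the following property. If $h\le h_1$, $\varepsilon\le\varepsilon_0$, and $u$ is $\varepsilon$-critical for $x$ with $J(x,u)\le\bar\rho^4$, then the predicted trajectory satisfies

$$q(\xi(T))+\gamma J(x,u)\le q(x). \tag{10}$$

For a homogeneous plant one may take $\bar\rho=\infty$.

**Proof:** Assume $J(x,u)>0$ and normalize, so that $J^\rho(x,u)=1$. Put $\omega=\sqrt\varepsilon+h+\rho$, omitting $\rho$ for a homogeneous plant.

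Let $v$ be sampled with $\|v\|_u\le1$. Apply Definition 2 to $\pm v$ and to $\pm\sqrt\varepsilon\,v$. Together with (4), this gives

$$D^2J^\rho(v,v)\ge-2\varepsilon,\qquad |DJ^\rho(v)|\le C_T\sqrt\varepsilon .$$

Replacing $J^\rho$ by $J^0$ changes these quantities by at most $C_T\rho$.

Every element of $\mathcal V_K$ is uniformly within $Kh$ of a sampled function, and $\|v\|_u\le C_T\|v\|_\infty$. Moreover, $u\mathbf 1_{[t,T]}$ is sampled if $t$ is a grid point, and its $\|\cdot\|_u$-norm is at most $C_T$. Hence, for small $\omega$, condition (5) holds, $J^0(x,u)\in[1/2,2]$, and

$$|DJ^0(u\mathbf 1_{[t,T]})|\le C_T\omega\le1\qquad\text{at all grid points }t.$$

Now (6) at $t=0$ gives $1\le C(\sigma(x)+\sigma(x)^2)$. Therefore $q(x)\ge2\gamma$, with $\gamma>0$ independent of $T$.

Let $\xi^0$ be the trajectory of the quadratic model, and assume $T\ge4$. At some time in $[0,T-1]$ we have $q(\xi^0)\le2/(T-1)$. For small $h$, the preceding grid point $t$ satisfies $q(\xi^0(t))\le3/(T-1)$. By (3) and (6),

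$$q(\xi(T))\le q(\xi^0(T))+C_T\omega\le C_1W(t)+C_T\omega\le CT^{-1/4}+C_T\omega .$$

Choose $T_0$ so that the first term is at most $\gamma/2$. Then choose $\omega$ so small that the second is at most $\gamma/2$. Thus $q(\xi(T))\le\gamma$, which proves (10). ∎

We can now state the main result. Set

$$s_0=\sigma(x(0))+\|\tilde u_0\|_4,\qquad \delta=\max\Big\{\sup_n\sigma(e_n),\ \operatorname*{ess\,sup}_t\sigma(d(t))\Big\}.$$

**Theorem 9.** Let Assumption 1 hold, and let $\gamma$, $T\ge T_0$ and $\varepsilon_0$ be as in Proposition 8. For all $\theta\in(0,1)$ and $\rho_U>0$ there are $h_0,r,M>0$ with the following property.

Let $h\le h_0$, and let the update satisfy Assumption 3 with these $\theta,\rho_U$ and some $\varepsilon\le\varepsilon_0$. Suppose that all $e_n$ vanish or that the update has a threshold. If $s_0+\delta\le r$, then Algorithm 1 yields

$$\sigma(x(t))+\|u_n\|_4\le M\big(e^{-\gamma t/32}s_0+\delta\big),\qquad nh\le t\le(n+1)h. \tag{11}$$

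If $\delta=0$, the closed loop cost satisfies $\int_0^\infty\ell\,dt\le Ms_0^4$.

The constants do not depend on $h$. If the plant is homogeneous and $\rho_U=\infty$, one may take $r=\infty$.

**Proof:** Write $x_n=x(nh)$ and $V_n=J(x_n,u_n)$. We argue under the hypothesis that $V_n$ and $\delta$ are small enough for Lemma 4, Proposition 8 and Assumption 3 to apply. This hypothesis is recovered by induction at the end. It is not needed if the plant is homogeneous and $\rho_U=\infty$.

*Step 1: a crude bound.* Rescale by $V_n^{1/4}+\delta$; the case where this vanishes is trivial. Then $|x_n|$, $\|u_n\|_4$ and the disturbances are bounded by $C$. Lemma 4 bounds the true trajectory over the next sampling interval, and also $J(\hat x_{n+1},\tilde u_{n+1})$. By (U1), $\|u_{n+1}\|_4$ is bounded, and hence so is $V_{n+1}$. In the original variables,

$$V_{n+1}^{1/4}+\max_{nh\le t\le(n+1)h}\sigma(x(t))+\|u_n\|_4\le C_T\big(V_n^{1/4}+\delta\big). \tag{12}$$

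The same argument gives $V_0^{1/4}\le C_T(s_0+\delta)$.

*Step 2: decrease.* We show that there is $\kappa\in(0,1)$, independent of $h\le h_0$, such that

$$\delta\le\kappa V_n^{1/4}\quad\Longrightarrow\quad V_{n+1}\le(1-\gamma h/8)V_n. \tag{13}$$

Assume $V_n>0$ and normalize $(x_n,u_n)$. We keep the letter $J$ for the rescaled cost. Now $V_n=1$ and $|e_{n+1}|,|d|\le C\kappa$.

Let $\xi$ be the prediction from $(x_n,u_n)$, continued to $T+h$ with zero control. Then $|x_{n+1}-\xi(h)|\le C_T\kappa h$. For the cost $S=J(x_{n+1},\tilde u_{n+1})$ of the shifted plan we obtain

$$\begin{aligned}S&\le1-\int_0^h\ell(\xi,u_n)\,dt+\int_T^{T+h}q(\xi)\,dt+C_T\kappa h\\&\le1+h\Big(q(\xi(T))-q(x_n)+C_T(\kappa+h^{3/4})\Big).\end{aligned} \tag{14}$$

In particular, $S\le1+C_Th$. Put $\hat S=J(\hat x_{n+1},\tilde u_{n+1})$. Lipschitz continuity in the state gives

$$|\hat S-S|\le C_T\kappa,\qquad |V_{n+1}-J(\hat x_{n+1},u_{n+1})|\le C_T\kappa .$$

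We distinguish three cases, taking $\kappa$ and $h_0$ sufficiently small.

(a) If $S\le1/2$, then (U1) gives $V_{n+1}\le3/4$.

(b) If the update reduces $\hat S$ by the factor $1-\theta$, then

$$V_{n+1}\le(1-\theta)(1+C_Th+C_T\kappa)+C_T\kappa\le1-\theta/2 .$$

(c) Otherwise $\hat S\ge1/4$, and by (U2) the plan $\tilde u_{n+1}$ is $\varepsilon$-critical for $\hat x_{n+1}$. Its predicted initial and terminal states lie within $C_T(\kappa+h^{3/4})$ of $x_n$ and $\xi(T)$, respectively. Proposition 8 therefore gives

$$q(x_n)-q(\xi(T))\ge\gamma/4-C_T(\kappa+h^{3/4}).$$

By (14), $S\le1-\gamma h/8$. Moreover, $V_{n+1}\le S$. This follows from (U1) if $e_{n+1}=0$. With a threshold it follows from $u_{n+1}=\tilde u_{n+1}$.

If also $\gamma h_0/8\le\min\{1/4,\theta/2\}$, then (13) holds in all three cases.

*Step 3: iteration.* Use (13) when its premise holds, and (12) otherwise. Induction yields

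$$V_n^{1/4}\le\max\big\{e^{-\gamma nh/32}V_0^{1/4},\ C_T(1+\kappa^{-1})\delta\big\}.$$

For small $r$ this preserves the smallness hypothesis. Together with (12), it proves (11).

If $\delta=0$, the first line of (14), without its last term, and (U1) give

$$\int_{nh}^{(n+1)h}\ell\,dt\le V_n-V_{n+1}+C_ThV_n .$$

Summation and (13) bound the closed loop cost by $(1+8C_T/\gamma)V_0$. ∎

**Remark 10.** (i) For $\tilde u_0=0$ and $\delta=0$, the closed loop cost is at most $Mq(x(0))$. By (3), it is within a constant factor of the infinite horizon optimum, after decreasing $r$ if the plant is not homogeneous.

(ii) Constraints with the origin in their interior can be included in the local statement. State constraints follow from (11) for small $r$.

For an input bound $|u|\le\bar u$, set every sample violating the bound to zero before testing for acceptance. After normalization, let $w$ be the removed part of the plan. Its removal lowers the control cost by at least $C^{-1}(\bar u/\rho)^3\|w\|_1$ and changes $\Phi^\rho$ by at most $C_T\|w\|_1$. For small $\rho$ the cost does not increase, so Assumption 3 is preserved. If $\tilde u_0$ satisfies the bound, so do all later plans.

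## 4. Update Techniques

We first construct an update satisfying Assumption 3 with constants independent of $h$. We then show why three familiar alternatives are insufficient.

### 4.1 Trust-Region Newton Updates

Given $(x,u)$ with $0<J(x,u)<\infty$, let $v$ solve

$$\min\Big\{m(v)+\frac\varepsilon2\|v\|_u^2\ :\ v\text{ sampled},\ \|v\|_u^2\le J(x,u)\Big\}. \tag{15}$$

This is a standard trust-region subproblem with the exact Hessian. Although it may be nonconvex, it is efficiently solvable (Moré and Sorensen, 1983).

The *Newton update* with step size $\alpha$ returns $u+\alpha v$ if this reduces the cost by the factor $1-\theta$, and returns $u$ otherwise. One may also try longer steps and keep the best candidate.

**Proposition 11.** Let $T\ge1$ and $\varepsilon\in(0,1)$. There are $\alpha_0\in(0,1]$ and $\rho_U>0$, independent of $h$, such that for $0<\alpha\le\alpha_0$ the Newton update satisfies (U1)–(U3) with $\theta=\alpha^2\varepsilon/4$. For a homogeneous plant, $\rho_U=\infty$.

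**Proof:** Properties (U1) and (U3) hold by construction. For (U2), normalize $(x,u)$ and suppose that $u$ is not $\varepsilon$-critical. Then the value of (15) is below $-\varepsilon/2$, so $m(v)\le-\varepsilon/2$. Comparison with $-v$ gives $DJ^\rho(v)\le0$. Consequently,

$$m(\alpha v)\le\alpha^2m(v)\le-\alpha^2\varepsilon/2 .$$

To control the Taylor remainder uniformly in $h$, we need a pointwise bound on $v$. The optimality condition for (15) provides $\mu\ge\varepsilon$ such that

$$DJ^\rho(w)+D^2J^\rho(v,w)+\mu\int_0^T(1+|u|^2)\,v\cdot w\,dt=0$$

for all sampled $w$. Take $w=v\mathbf 1_I$ for one sampling interval $I$, on which $u$ and $v$ have values $u_I$ and $v_I$.

Since $\|v\|_1\le\sqrt T$, the terms involving $\Phi^\rho$ are bounded by $C_Th|v_I|$. The term involving $\nabla^2R$ is nonnegative. Hence

$$\varepsilon(1+|u_I|^2)|v_I|\le C_T(1+|u_I|^3).$$

Thus $|v|\le C_T\varepsilon^{-1}(1+|u|)$ pointwise, and $\|v\|_4\le C_T/\varepsilon$. It follows that

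$$\begin{aligned}J^\rho(x,u+\alpha v)-1-m(\alpha v)&\le C_T\alpha^3\|v\|_1^3+C\int_0^T\big(\alpha^3|u||v|^3+\alpha^4|v|^4\big)dt\\&\le C_T\varepsilon^{-4}\alpha^3 .\end{aligned}$$

For $\alpha\le\varepsilon^5/(4C_T)$, the new cost is therefore at most $1-\alpha^2\varepsilon/4$. ∎

Combining Proposition 11 with Theorem 9 gives the following.

**Conclusion 12.** Let Assumption 1 hold. Choose $T$ sufficiently large, and then $\varepsilon$, $\alpha$ and $h$ sufficiently small, in this order. Then Algorithm 1 with one Newton update per sample satisfies (11) for small $s_0+\delta$, with constants independent of $h$. For a homogeneous plant, (11) holds for every initial state, every sampled initial plan and all bounded disturbances.

### 4.2 First-Order Updates, Continuous Updates and Reoptimization

Consider the nonholonomic integrator

$$\dot z=u\in\mathbb R^2,\qquad \dot y=z_1u_2-z_2u_1. \tag{16}$$

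It is homogeneous and satisfies Assumption 1.

Parts (ii) and (iii) below adapt known obstructions to Algorithm 1. See Brockett (1983) and Lin and Byrnes (1994) for the first, and Ledyaev and Sontag (1999) for the second. We include the short proofs because they show which features of the Newton update matter.

**Proposition 13.** Let $T\ge1$ and $h=T/N\le1$ be arbitrary.

(i) Suppose the plant is homogeneous and $F$ is not Hurwitz. Then no update that leaves plans with $DJ=0$ unchanged is asymptotically stabilizing.

(ii) For (16), no update that is continuous in $(x,u)$ makes $(x,\tilde u)=(0,0)$ asymptotically stable.

(iii) For (16), let the update return any global minimizer among the sampled plans. For every $\bar x=(0,\bar y)$ there is a $2h$-periodic closed loop solution through $\bar x$ with $d=0$ and $\sigma(e_n)\le C_Th^{3/4}\sigma(\bar x)$. Hence (11) cannot hold uniformly in $h$.

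**Proof:** Both (2) and $\ell$ are invariant under $(z,y,u)\mapsto(-z,y,-u)$.

(i) At $x=(0,y)$ the cost is even in $u$, so $DJ=0$ at the zero plan. Starting with this plan, the control remains zero and $y(t)=e^{tF}y(0)$.

(ii) We use the following theorem of Horn (1970). Let $S_0\subset S_1\subset S_2$ be convex, with $S_0,S_2$ compact and $S_1$ open relative to $S_2$. Let $\Psi$ be continuous on $S_2$. If, for some $j_0$, we have $\Psi^j(S_1)\subset S_2$ for $1\le j<j_0$ and $\Psi^j(S_1)\subset S_0$ for $j_0\le j<2j_0$, then $\Psi$ has a fixed point in $S_0$.

Let $\Psi$ be the undisturbed closed loop map of $(x,\tilde u)$. If the origin is asymptotically stable, these inclusions hold for suitable balls, with a positive margin. They persist if a small constant $a\ne0$ is added to the $y$-component of $\Psi$. At a fixed point of the perturbed map, the $z$-equation forces the applied control to vanish. The $y$-equation then gives $a=0$, a contradiction.

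(iii) Let $u^*$ be a minimizer at $\bar x$. Then $-u^*$ is also a minimizer. Applying $u^*(0)$ leads to the state $(hu^*(0),\bar y)$. Let the next measurement be $\bar x$ again, and let the optimizer return $-u^*$. The state returns to $\bar x$, and the process repeats.

Finally, $hR(u^*(0))\le J(\bar x,0)=Tq(\bar x)$. This gives the bound on the measurement error. ∎

**Remark 14.** Part (iii) does not depend on changing the choice between tied minimizers. For a fixed selection rule which respects the symmetry when $z\neq0$, use the measurements $(\pm\zeta,\bar y)$ with small $\zeta\ne0$.

Reoptimization with a threshold does satisfy (U1)–(U3), since it does at least as well as the Newton update. Thus second-order information provides the descent, while the threshold provides the robustness under fast sampling.

## 5. Examples

*Driftless plants.* Let $\dot x=\sum_i u_ig_i(x)$, with $g_i(0)$ linearly independent. Suppose that the $g_i$ and their brackets $[g_i,g_j]$ span the state space at the origin. Then $F=0$. In the quadratic model, a square in the $(i,j)$ input plane changes $y$ by any desired multiple of the $y$-component of $[g_i,g_j](0)$. These changes add, so Assumption 1 holds.

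For the unicycle with position $(a,b)$, heading $\vartheta\in\mathbb R$, speed $v$ and turning rate $\omega$, use

$$z_1=\vartheta,\qquad z_2=a\cos\vartheta+b\sin\vartheta,\qquad y=a\sin\vartheta-b\cos\vartheta .$$

Conclusion 12 applies locally with the inputs $(\omega,v)$. With the inputs $u_1=\omega$ and $u_2=v-y\omega$, the dynamics are exactly $\dot z=u$, $\dot y=z_2u_1$. The conclusion is then global.

*A rigid body with two torques.* In Euler angles $\varphi$ and body rates $\omega$, the quadratic model is

$$\dot\varphi_i=\omega_i,\quad \dot\omega_i=u_i\quad(i=1,2),\qquad \dot\varphi_3=\omega_3+\varphi_1\omega_2,\qquad \dot\omega_3=c\,\omega_1\omega_2 .$$

Here $y=(\varphi_3,\omega_3)$, and $c\ne0$ if the moments of inertia about the two actuated axes differ.

Take $\varphi_1=\pm\varphi_2=\psi$, where $\psi$ is a smooth bump symmetric about its center. Then $\int\varphi_1\omega_2\,dt=0$. The net effect on $y$ is that of an impulse of size $\pm c\int\dot\psi^2dt$, applied to $\omega_3$ at the center of the bump. Two such impulses steer the double integrator $y$ to zero. Hence Assumption 1 holds, and Conclusion 12 applies locally to this plant with drift.

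*Failure at the next order.* Theorem 7 holds for every cost in our homogeneous class. Its analogue for cubic models is false. Consider

$$\dot z_1=u_1,\qquad \dot z_2=u_2,\qquad \dot y=z_1z_2^2,$$

$$\ell=y^2+(y-z_1^3)^2+z_2^6+|u|^6 .$$

The dynamics and the positive definite cost are homogeneous for the state weights $(1,1,3)$. Every state can be steered to the origin in finite time: bring $z_2$ to zero, move $z_1$ to a value of sign opposite to $y$, cancel $y$ by a pulse in $z_2$, and return $z_1$ to zero. The optimal cost from each state is therefore bounded in $T$.

Starting from $(1,0,1)$, however, every plan with $\|u\|_1\le1$ keeps $z_1\ge0$ and thus $y\ge1$. Its cost is at least $T+\int|u|^6dt$. Hence the zero plan is a strict local minimizer with cost $T$, for every horizon. Any descent update confined to this ball leaves the plant at rest forever. By dilation, such states occur arbitrarily close to the origin.

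## 6. Conclusions and Outlook

For null-controllable quadratic models with homogeneous quartic costs, the second-order necessary conditions can replace global optimality in the stability theory of MPC without terminal conditions. With a long horizon and fast sampling, one Newton update per sample stabilizes the model globally, and every smooth control affine plant having that model locally. An acceptance threshold makes the disturbance gain independent of the sampling period.

The constants in our proofs are not optimized, and the admissible sampling period depends on the horizon. Computing delays and constraints active at the target remain to be treated. For plants requiring longer Lie brackets, the cubic example shows that homogeneity and controllability alone do not rule out bad local minima. It is open which costs and which orders of update succeed there.
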